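# Inferring noise from chaos: particle thresholds for stochastic low-rank recurrent neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural variability can come from noise or from deterministic chaos. Stochastic low-rank recurrent neural networks (RNNs) fitted by variational sequential Monte Carlo return an estimate of the noise, but it has not been known what this estimate means when the data are chaotic. Here we prove that a finite number of particles imposes a floor on the inferred noise. For data from a deterministic chaotic RNN, a model with the correct weights and noise level $\sigma$ needs about $\sigma^{-d_-}$ particles on long trials, whatever causal proposal is used. About $\sigma^{-d_+}$ particles suffice on trials whose length is any fixed multiple of $\log(1/\sigma)$. Both exponents are explicit in the Lyapunov spectrum and the information rate of the recording. They coincide if there is one unstable direction, and both tend to the number of unstable directions as the recording becomes precise. A floor persists when all parameters are learned. Additionally, for precise recordings and any fixed number of particles, the fit must add at least enough noise to reach the stability threshold of generalised teacher forcing.

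## 1 Introduction

One reason to fit dynamical systems to neural recordings is to learn where their variability comes from. Pals et al. [1] fitted low-rank RNNs with stochastic transitions using variational sequential Monte Carlo (SMC) [3–5]. On EEG data, three stochastic latents matched sixteen deterministic latents trained by generalised teacher forcing (GTF) [2], and they suggested that simple noisy dynamics can account for these data in place of complex chaos. They also found that recovering the true noise level required enough particles, and noted that their proposal resembles GTF.

To interpret such a fit, one must know whether the method could have returned the opposite answer. In simulations, particle estimates of the likelihood penalise small process noise in chaotic models [6]. Experiments in data assimilation suggest that the number of particles needed depends on the non-decaying directions of the dynamics [7]. To our knowledge, neither observation has been turned into a quantitative theorem for nonlinear systems.

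Here we give such a theorem for chaotic piecewise-linear RNNs, with Gaussian or Poisson observations and without assuming uniform hyperbolicity. First, we locate the number of particles at which the variational bound becomes tight (Theorem 1). Second, we deduce that the fitted model reports noise that is absent from the data-generating network (Corollary 3). Third, we show that the objective itself enforces the stability condition of GTF (Theorem 4).

## 2 Theory and methods

### 2.1 Low-rank RNNs as teachers and students

As in [1], a rank-$R$ network with $N$ units has latent dynamics
$$F(z)=az+\tilde{\mathbf N}^{\mathsf T}\phi(\mathbf Mz),\qquad z\in\mathbb R^R,\quad 0\le a<1 .$$
We take the activations to be bounded, continuous and piecewise linear, which includes the clipped units of [1,2]. Then $F$ is $L$-Lipschitz for some $L\geq1$, and locally affine away from a finite union $S$ of hyperplanes. The observation density $g(y\mid z)$ is either $\mathcal N(Wz,\Sigma_y)$ or a product of Poisson laws with rates $\mathsf{softplus}(Wz-w_0)$. There are $n_y$ channels, and $W$ has full column rank.

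The **teacher** is deterministic. Its latent state satisfies $x_{t+1}=F(x_t)$ and has an ergodic invariant law $\mu$. The data $y_t\sim g(\cdot\mid x_t)$ have joint density $p^*$. Let $\lambda_1\ge\dots\ge\lambda_d>0$ be the positive Lyapunov exponents, and let $h$ be the Kolmogorov–Sinai entropy of $\mu$. We assume:

- **(A1)** $\log\operatorname{dist}(x,S)$ is $\mu$-integrable, and $DF$ is invertible $\mu$-almost everywhere.
- **(A2)** $h=\lambda_1+\dots+\lambda_d>0$.

Assumption (A2) is Pesin's entropy formula, the characteristic property of Sinai–Ruelle–Bowen measures [8]. The tent map $1-2|z|$ with the uniform law on $[-1,1]$ is a rank-1 example. Products of tent maps and linear contractions give examples for all $1\le d\le R$.

The **student** has a fixed nondegenerate Gaussian initial law, and
$$z_t=F(z_{t-1})+\sigma\xi_t,\qquad \xi_t\sim\mathcal N(0,\mathrm{Id}),\qquad y_t\sim g(\cdot\mid z_t).\tag{1}$$
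Students with other weights are treated in Section 3.2.

### 2.2 The gap of variational sequential Monte Carlo

At each step, each of $K$ particles independently picks a parent $\tilde z^k_{t-1}$ according to the normalised weights $\bar w_{t-1}$. It draws $z_t^k$ from a proposal $r_t$ and receives the weight
$$w_t^k=\frac{p(z_t^k\mid\tilde z_{t-1}^k)\,g(y_t\mid z_t^k)}{r_t(z_t^k\mid \tilde z^k_{t-1},y_{1:t})}.$$
For degenerate transitions, $p/r_t$ is a Radon–Nikodym derivative. We call such proposals **causal**, since they do not use future data. They include the bootstrap proposal $p(z_t\mid z_{t-1})$, the locally optimal proposal $p(z_t\mid z_{t-1},y_t)$ for Gaussian observations, and the causal encoders of [1].

The likelihood estimate is $\hat p_t=\prod_{j\le t}K^{-1}\sum_kw_j^k$, and training maximises the evidence lower bound (ELBO) $\mathbb E\log\hat p_T$. We study the **gap**
$$\Delta=\frac1T\,\mathbb E\big[\log p^*(y_{1:T})-\log\hat p_T\big]\ \ge 0,$$
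where the expectation is over both data and particles.

### 2.3 The observed unstable dimension

Write $H$ for Shannon or differential entropy, and put
$$h_y=\lim_{T\to\infty}\tfrac1TH(y_{1:T}),\qquad h_g=H(y_1\mid x_1),\qquad I=h_y-h_g .$$
Thus $I$ is the rate at which the recording carries information about the teacher. It satisfies $0<I\le h$, and $I\to h$ as $\Sigma_y\to0$ (Lemma 1).

Direction $i$ produces information at rate $\lambda_i$. If the recording captures a fraction $\gamma_i$ of it, then $\sum_i\gamma_i\lambda_i=I$. We define $d_-$ and $d_+$ as the minimum and maximum of
$$\sum_{i=1}^d\gamma_i\qquad\text{subject to}\qquad\gamma\in[0,1]^d,\quad\sum_{i=1}^d\gamma_i\lambda_i=I .$$
By linear programming duality,
$$d_-=\max_{v>0}\Big[Iv-\sum_i(\lambda_iv-1)^+\Big],\qquad d_+=\min_{v>0}\Big[Iv+\sum_i(1-\lambda_iv)^+\Big],\tag{2}$$
and both optima are attained in $\{1/\lambda_1,\dots,1/\lambda_d\}$. In particular $0<d_-\le d_+\le d$.

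## 3 Results

### 3.1 The observed unstable dimension sets the number of particles

**Theorem 1.** Consider the student (1).

**(a)** Let $0<s<d_-$. There is $c>0$ such that, for all large $K$, every causal proposal has $\Delta\ge c$ whenever $0\le\sigma\le K^{-1/s}$ and $T\ge 2\log K/(s\lambda_d)$.

**(b)** Let $s>d_+$ and $\tau>0$. Put $\sigma=K^{-1/s}$ and $T=\lceil\tau\log K\rceil$. The bootstrap and locally optimal proposals have $\Delta\to0$ as $K\to\infty$.

**(c)** Let $\sigma=0$ and $T=\lceil\tau\log K\rceil$. If $\tau I<1$, these two proposals have $\Delta\to0$. If $\tau I>1$, then $\liminf\Delta>0$ for all causal proposals.

*Proof.* See Supplements A.3 and A.4.

*Sketch.* Noise of size $\sigma$ takes about $\lambda_i^{-1}\log(1/\sigma)$ steps to become visible along direction $i$. Over $n$ steps, one particle can therefore produce about $\prod_i\max(1,\sigma e^{\lambda_in})$ distinguishable futures. The data distinguish $e^{nI}$ futures, and a causal method must cover them in advance. Optimising over $n$ gives $d_-$. For the converse, we construct noisy paths that follow teacher orbits drawn from the posterior, and show that enough of them survive resampling.

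If the positive exponents all equal $\lambda$, and in particular if $d=1$, the threshold is sharp at every signal-to-noise ratio:
$$K=\sigma^{-I/\lambda+o(1)}.$$
For any spectrum, $d_-$ and $d_+$ both tend to $d$ as $\Sigma_y\to0$. The rank and the number of units do not enter the exponents. Without noise, the threshold is $K=e^{(I+o(1))T}$ for every spectrum.

The failure is caused by the particle approximation. The ELBO is at most the expected log-likelihood, so part (c) shows that the exact expected log-likelihood of the noiseless student is optimal up to $o(T)$.

### 3.2 Fitted networks report chaos as noise

A student might try to avoid the floor by changing its weights, rank or readout. The next bound covers these possibilities and holds at finite $K$.

**Proposition 2.** Assume Gaussian observations. Consider any student with latent dimension $R'$, an $L'$-Lipschitz transition mean, readout $W'$, observation covariance $\Sigma'$, and Gaussian transition noise whose covariance has largest eigenvalue $\sigma^2$. Put $I'=h_y-\frac12\log\det(2\pi e\Sigma')$. Suppose $1\le n<T$ and $\chi>0$ satisfy
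$$\frac{\log K}{n}+\frac{n_y}2\log(1+\chi)\le I',\qquad \beta^2\chi<1,\qquad\text{where }\ \beta=\sigma\|\Sigma'^{-1/2}W'\|\sum_{j=0}^{n-1}(L')^j .$$
Then every causal proposal has
$$\Delta\ge\tfrac14\Big[n_y\big(\chi-\log(1+\chi)\big)+R'\log(1-\beta^2\chi)\Big].$$

**Corollary 3.** Let $K\to\infty$ and $T=\lceil\tau\log K\rceil$. Maximise the ELBO up to $o(T)$, over a family of causal proposals that contains the bootstrap or locally optimal one.

**(i)** If $\sigma$ is the only model parameter fitted and $\tau>2/(d_-\lambda_d)$, then $\sigma\ge K^{-1/d_--o(1)}$.

**(ii)** Assume Gaussian observations and $\tau>1/I$. Fit all parameters within a class of $L'$-Lipschitz students that contains (1) for all $\sigma$, and in which $R'$, $\|W'\|$, $\|\Sigma'\|$ and $\|\Sigma'^{-1}\|$ are bounded. Then $\sigma\ge K^{-(\log L')/I-o(1)}$.

In both cases, the ELBO of the fitted network exceeds that of the true noiseless network by at least $cT$, for some $c>0$ and all large $K$.

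*Proofs.* See Supplement A.5.

### 3.3 The objective enforces the stability condition of teacher forcing

We now fix $K$ and let the recording become precise. Take $y_t=x_t+\sigma_y\eta_t$ with standard Gaussian $\eta_t$. The locally optimal proposal is
$$z_t^k=(1-\alpha)F(\tilde z^k_{t-1})+\alpha y_t+\sqrt\alpha\,\sigma_y\,\xi_t^k,\qquad\alpha=\frac{\sigma^2}{\sigma^2+\sigma_y^2}.\tag{3}$$
Its mean is a GTF update with forcing strength $\alpha$ [1,2]. Along teacher orbits, the forced Jacobian products have growth rate $\lambda_1+\log(1-\alpha)$. They stop growing exponentially at $\alpha=1-e^{-\lambda_1}$.

**Theorem 4.** Fix $K\ge1$, and let $\sigma_y\to0$ and $T\to\infty$ in any manner. If $\sigma$ maximises the ELBO of (1) with proposal (3) up to $O(T)$, then
$$\liminf\alpha\ge1-e^{-\lambda_1},\qquad\text{that is,}\qquad\liminf\frac{\sigma^2}{\sigma_y^2}\ge e^{\lambda_1}-1 .$$

*Proof.* See Supplement A.6.

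*Sketch.* Strong forcing keeps all particles within $O(\sigma_y)$ of the teacher, so a maximiser must do the same. Below the threshold, one outlying observation can push every particle too far away to return. With no forcing, tracking the teacher would contradict its positive entropy.

## 4 Discussion

We showed that variational SMC needs transition noise in order to fit chaos, and bounded how much it needs. A higher ELBO for a stochastic RNN is therefore not by itself evidence that the recorded dynamics are stochastic. This does not dispute the sample quality reported in [1], and it does not imply that EEG is deterministic.

The closest precedents are the numerical findings of [6] and [7]. Corollary 3 proves a form of the bias towards noise seen in [6], and Theorem 1 proves a small-noise form of the dimension dependence suggested in [7]. Earlier theory treats weight collapse in high dimensions [10] and the sample size of importance sampling [11]. General SMC bounds depend on density ratios that must still be evaluated for each model [9,12]. Golowich et al. [12] also give a worst-case lower bound, nearly logarithmic in the horizon, for methods without look-ahead. Our lower bound applies to every teacher satisfying (A1) and (A2). Herz et al. [13] relate Kalman updates to GTF without guaranteeing that the learned gain is stabilising. Theorem 4 gives such a guarantee for (3), at the level of Lyapunov exponents.

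Several ingredients are borrowed. The counting argument adapts Ruelle's inequality [14] and Thieullen's entropy with exponentially changing radii [15]. The fractions $\gamma_i$ are modelled on the partial dimensions of [8], and the lower bound resembles data-rate theorems in control [16]. The upper bound combines shadowing [17], the SMC martingale [9], and truncation to typical paths as in [11,12].

Some questions remain open. For distinct positive exponents at finite signal-to-noise ratio, we only place the threshold in $[d_-,d_+]$. The lower bound holds for arbitrarily long trials, whereas the upper bound requires $T=O(\log K)$, with an arbitrary constant. We bound the fitted noise from below without determining its exact size. We also study maximisers of the expected objective, which the biased gradients used in practice need not find.

The results suggest two checks on an inferred noise level. One is to see whether it falls as $K$ grows or trials are shortened. The other is to use smoothing proposals and targets [18], to which our lower bounds do not apply.

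## A Supplemental material

### A.1 Preliminaries: ergodic theory and entropy

Since $|F(z)|\le a|z|+\text{const}$, the support of $\mu$ is compact. Extend $(x_t,y_t)$ to a stationary ergodic process indexed by $\mathbb Z$. We use Birkhoff's theorem in the following form: the first $T$ partial sums of a centred integrable function of this process are uniformly $o(T)$, almost surely. In particular, since $h_y=H(y_1\mid y_{\le0})$,
$$\max_{t\le T}\big|\log p^*(y_{1:t}\mid y_{\le0})+th_y\big|=o(T),\qquad H(y_{t+1:t+n}\mid y_{1:t})\ge nh_y .\tag{4}$$

Let $A_t=DF(x_t)$. Let $\Phi_{t',t}$ propagate solutions of $e_{t+1}=A_te_t$ from time $t$ to time $t'$, in either direction. The $A_t$ take finitely many invertible values, so Oseledets' theorem [19] applies. It gives an invariant splitting, with one projection $\Pi_t^\lambda$ for each distinct exponent $\lambda$, such that almost surely
$$\log\|\Phi_{t',t}\Pi_t^\lambda\|=\lambda(t'-t)+o(T)\quad\text{uniformly in }0\le t,t'\le T.\tag{5}$$
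Put $\Pi^u_t=\sum_{\lambda>0}\Pi_t^\lambda$ and $\Pi_t^c=\mathrm{Id}-\Pi_t^u$. On the range of $\Pi_1^u$, the map $\Phi_{t,1}$ multiplies volume by $e^{t\sum_i\lambda_i+o(t)}$, which is $e^{ht+o(t)}$ by (A2).

A **grid partition** $\mathcal P$ cuts a cube around the support of $\mu$ into small cubes, with the rest of space as one further cell. By Fubini's theorem, almost every translate has $\mu$-integrable log-distance to its hyperplanes. We always choose such a translate and add its hyperplanes to $S$.

The **itinerary** of a path is its sequence of cells. Write $U_t$ for the cell of $x_t$. The rate $h_{\mathcal P}=\lim H(U_{1:T})/T$ is at most $h$ and tends to $h$ as the mesh vanishes [20].

**Lemma 1.** We have
$$H(U_1\mid y_{\mathbb Z},U_{\le0})\ge h_{\mathcal P}-I.\tag{6}$$
Moreover $0<I\le h$, and for Gaussian observations $I\to h$ as $\Sigma_y\to0$.

*Proof.* For each $k$, data processing and the chain rule give
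$$H(U_{1:T})-\big(H(y_{1:T})-Th_g\big)\le H(U_{1:T}\mid y_{1:T})\le T\,H(U_1\mid U_{1-k:0},y_{1-k:1+k})+O(k).$$
Divide by $T$, and let $T\to\infty$ and then $k\to\infty$. This proves (6).

Next, $H(y_{1:T})\le H(U_{1:T})+TH(y_1\mid U_1)$, and $H(y_1\mid U_1)\to h_g$ as the mesh vanishes. Hence $I\le h$.

The rate $I$ is the conditional mutual information of $x_1$ and $y_1$ given $y_{\le0}$. If $I=0$, then $g(\cdot\mid x_1)$ is a function of $y_{\le0}$, and so is $x_1$ because $W$ is injective. Then (6) gives $h_{\mathcal P}=0$ for all $\mathcal P$, a contradiction.

Finally, as $\Sigma_y\to0$, Fano's inequality gives $H(U_1\mid y_1)\to0$. By (6), $\liminf I\ge h_{\mathcal P}$ for every $\mathcal P$. ∎

### A.2 Preliminaries: counting itineraries

Put $\Lambda(u)=\sum_i(\lambda_i-u)^+$. Call $z_{1:n}$ **$\delta$-typical** if its empirical measure is within $\delta$ of $\mu$ in the bounded-Lipschitz metric.

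**Lemma 2.** Fix $\mathcal P$ and $u,\varepsilon>0$. There is $\delta>0$ such that the following holds for all large $n$ and all $z^\circ\in\mathbb R^R$. The $\delta$-typical paths satisfying
$$|z_0-z^\circ|\le e^{-un},\qquad|z_t-F(z_{t-1})|\le e^{-un}\quad(1\le t\le n)$$
have at most $e^{n(\Lambda(u)+\varepsilon)}$ itineraries on $1,\dots,n$.

*Proof.* Choose $u'\in(0,u)$ with $\Lambda(u')<\Lambda(u)+\varepsilon/4$. Let $C_R$ be such that the unit neighbourhood of any ellipsoid with semi-axes $a_i$ is covered by $e^{C_R}\prod_i\max(1,a_i)$ unit balls.

For an integer $q$ and $\omega>0$, let $O$ be the open set where $\operatorname{dist}(F^jz,S)>\omega$ for $0\le j\le q$. With $\mathrm{sv}_i$ denoting singular values, define
$$V(z)=\begin{cases}C_R+\sum_i\log^+\!\big(e^{-u'q}\,\mathrm{sv}_i(DF^q(z))\big),&z\in O,\\ C_R+q\log(L^R|\mathcal P|),&z\notin O.\end{cases}$$
By Oseledets' theorem and bounded convergence, we can choose $q$ large and then $\omega$ small so that $\int V\,d\mu<q(\Lambda(u)+\varepsilon/2)$. The function $V$ is nonnegative, bounded and upper semicontinuous, so this inequality persists for all measures within some $\delta$ of $\mu$. Each $\delta$-typical path therefore has an offset $j\in\{1,\dots,q\}$ with
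$$\sum_{1\le t\le n,\ t\equiv j\bmod q}V(z_t)\le n\big(\Lambda(u)+\varepsilon/2\big).\tag{7}$$

Fix $j$ and put $\rho_t=(q+1)L^qe^{-un+u't}$. For large $n$ we have $3L^q\rho_n<\omega$. We build a tree whose root is the ball of radius $\rho_j$ about $F^j(z^\circ)$, which contains $z_j$.

Suppose $z_t$ lies in a ball $B$ of radius $\rho_t$, with $t+q\le n$. Then $|z_{t+i}-F^i(z_t)|\le\rho_t$ for $i\le q$. A child of $B$ specifies the next $q$ cells, together with one ball from a cover of the $\rho_t$-neighbourhood of $F^q(B)$ by balls of radius $\rho_{t+q}$.

If $B$ meets $O$, then $F^q$ is affine on $B$ and the next $q$ cells are determined. Otherwise we use the Lipschitz bound and allow all $|\mathcal P|^q$ words. In both cases the number of children is at most $e^{V(z)}$ for every $z\in B$.

A uniformly random descent of the tree reaches the leaf of any path satisfying (7) with probability at least $e^{-n(\Lambda(u)+\varepsilon/2)}$. There are thus at most $e^{n(\Lambda(u)+\varepsilon/2)}$ such leaves. The offsets and the cells at the two ends contribute a factor of at most $q|\mathcal P|^{2q}$. ∎

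### A.3 Proof of Theorem 1: too few particles

Let $\pi_t=\sum_k\bar w_t^k\,p(\cdot\mid z_t^k)$ be the law of the next $n$ observations when the student is started from the weighted particles at time $t$.

**Lemma 3.** Consider any student and any causal proposal. If $T>n$ and $\mathbb E\,\mathrm{KL}\big(p^*(y_{t+1:t+n}\mid y_{1:t})\,\|\,\pi_t\big)\ge cn$ for all $1\le t\le T-n$, then $\Delta\ge c/2$.

*Proof.* Condition on the data and on the particles up to time $t$. Integrating out the later steps, last to first, shows that $\hat p_{t+n}/\hat p_t$ has conditional mean at most $\pi_t(y_{t+1:t+n})$. By causality, the particles up to time $t$ are independent of $y_{>t}$ given $y_{1:t}$. Jensen's inequality gives
$$\mathbb E\log\frac{p^*(y_{t+1:t+n}\mid y_{1:t})}{\hat p_{t+n}/\hat p_t}\ge\mathbb E\,\mathrm{KL}\big(p^*(y_{t+1:t+n}\mid y_{1:t})\,\|\,\pi_t\big).$$
For the same reason, the first step and any shorter block contribute nonnegative terms. Split $2,\dots,T$ into blocks of length $n$ and a remainder. The full blocks cover at least $T/2$ steps. ∎

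**Lemma 4.** Let $\kappa,u>0$ satisfy $\kappa+\Lambda(u)<I$. There is $c>0$ such that, for all large $n$, every causal proposal has $\Delta\ge c$ whenever $K\le e^{\kappa n}$, $\sigma\le e^{-un}/n$ and $T>n$.

*Proof.* We construct an event that is likely under the teacher and exponentially unlikely under $\pi_t$.

*Constants.* Take $\varepsilon>0$ with $\kappa+\Lambda(u)+7\varepsilon\le I$. Choose a grid partition and one point in each cell, and write $[z]$ for the point in the cell of $z$. Put $l(y,z)=-\log g(y\mid[z])$. For a fine enough mesh, $\mathbb E\,l(y_1,x_1)\le h_g+\varepsilon$.

The function $l$ is bounded below, and $\bar l(y)=\max_zl(y,z)$ is integrable under the teacher. Choose $B$ with $\mathbb E(\bar l(y_1)-B)^+<\varepsilon$. The function
$$z\mapsto\int\min(l(y,z),B)\,g(y\mid z)\,dy$$
is bounded and $\mu$-almost everywhere continuous. Take $\delta$ from Lemma 2, and shrink it so that this function has average at most $h_g+2\varepsilon$ along every $\delta$-typical path.

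If the mixtures $\int g(\cdot\mid z)\,\nu_k(dz)$ converge weakly to the law of $y_1$, then $\nu_k\to\mu$. This follows from the injectivity of $W$ and the continuity theorem for characteristic functions (Gaussian case) or Laplace transforms (Poisson case). Hence there are $\delta'>0$ and finitely many bounded continuous functions $\psi_j$ such that
$$\max_j\Big|\iint\psi_j(y)g(y\mid z)\,dy\,\nu(dz)-\mathbb E\psi_j(y_1)\Big|\le2\delta'$$
forces $\nu$ to be within $\delta$ of $\mu$.

*The event.* Let $\mathcal L$ be the union of the lists of itineraries from Lemma 2 for $z^\circ=z_t^1,\dots,z_t^K$. Let $E$ be the set of blocks of $n$ observations such that:

1. the average of each $\psi_j$ is within $\delta'$ of $\mathbb E\psi_j(y_1)$, and the average of $(\bar l-B)^+$ is at most $\varepsilon$;
2. the average of $l$ along every itinerary in $\mathcal L$ exceeds $h_g+4\varepsilon$.

*The student.* Start from any particle. Except with exponentially small probability, all $n$ noise vectors have norm at most $n$, so the latent path satisfies the inequalities of Lemma 2. Condition on this path.

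If it is not $\delta$-typical, condition 1 requires some average of $\psi_j$ to deviate from its mean by $\delta'$. If it is $\delta$-typical, its itinerary lies in $\mathcal L$. The two conditions then force the average of $\min(l,B)$ above $h_g+3\varepsilon$, a deviation of at least $\varepsilon$. Hoeffding's inequality gives $\pi_t(E)\le e^{-c'n}$ for large $n$, with $c'>0$ independent of the particles.

*The teacher.* Condition 1 holds with probability tending to one, by ergodicity. Each itinerary defines a probability density $\exp(-\sum l)$ on blocks. The blocks that violate condition 2 therefore have total Lebesgue or counting measure at most
$$|\mathcal L|\,e^{n(h_g+4\varepsilon)}\le e^{n(h_y-2\varepsilon)}.$$
Given $y_{\le t}$, this set is independent of the next block. By (4), the conditional density of that block is at most $e^{-n(h_y-\varepsilon)}$ with probability tending to one. Thus $\mathbb P(y_{t+1:t+n}\in E)\to1$, uniformly in $t$ and in the proposal.

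Now apply $\mathrm{KL}(P\|Q)\ge P(E)\log(1/Q(E))-\log2$ and Lemma 3. ∎

For part (a), let $v\le1/\lambda_d$ attain $d_-$ in (2). Put $\kappa=s/v$ and $n=\lceil v\log K/s\rceil$. The inequality $s<d_-$ says that $\kappa+\Lambda(1/v)<I$, and $\sigma\le e^{-(n-1)/v}$. Lemma 4 applies with $u$ slightly below $1/v$.

For the second half of part (c), take $u=\lambda_1$, $n=T-1$ and $\kappa\in(1/\tau,I)$. ∎

### A.4 Proof of Theorem 1: enough particles

For part (b), put $\ell=\log(1/\sigma)$, so that $\ell/T\to b:=1/(s\tau)$. Let $v$ attain $d_+$ in (2), and put $m=\lceil v\ell\rceil$ and $J=d_+\ell$. For the first half of part (c), put $J=IT$ and omit all statements involving $m$, $b$ or $\sigma^{-d}$. In both cases there is $c_0>0$ with
$$\log K-J\ge c_0T\quad\text{for large }K.\tag{8}$$

Fix a small $\varepsilon<b/10$, and a grid partition with $h_{\mathcal P}\ge h-\varepsilon$. Take $\delta$ from Lemma 2 with $u=(1-3\varepsilon/b)/v$. Below, $T$ is large and $C$ denotes constants independent of $\varepsilon$ and $T$.

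**Step 1: typical teacher orbits.** Let $G$ be the event that, for all $1\le t,t'\le T$:

- **(G1)** $\operatorname{dist}(x_t,S)\ge e^{-\varepsilon T}$.
- **(G2)** $\|\Phi_{t',t}\Pi^u_t\|\le e^{\varepsilon T}$ if $t'\le t$, and $\|\Phi_{t',t}\Pi^c_t\|\le e^{\varepsilon T}$ if $t'\ge t$. The unstable volume growth of $\Phi_{t,1}$ is at most $e^{ht+\varepsilon T}$.
- **(G3)** $|y_t|\le T$ and $\big|\sum_{j=1}^t\log g(y_j\mid x_j)+th_g\big|\le\varepsilon T$.
- **(G4)** $x_{t+1:t+m}$ is $\delta/2$-typical if $t+m\le T$.
- **(G5)** $\mathbb P(U_{1:t}\mid y_{1:T})\le e^{-(h-I)t+3\varepsilon T}$, evaluated at the actual itinerary.

We claim that $\mathbb P(G)\to1$. The first four conditions follow from (A1), Birkhoff's theorem and Oseledets' theorem, since $m$ is proportional to $T$. For (G5), the ratio
$$\mathbb P(U_{1:t}\mid y_{1:T})\big/\mathbb P(U_{1:t}\mid y_{\mathbb Z},U_{\le0})$$
has mean at most one. It is therefore at most $e^{\varepsilon T}$ for all $t\le T$, except with probability $Te^{-\varepsilon T}$. Its denominator is $\prod_{j=1}^t\mathbb P(U_j\mid y_{\mathbb Z},U_{<j})$, to which we apply Birkhoff's theorem and (6).

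**Step 2: noisy paths that follow an orbit.** Fix $(x,y)\in G$. Let $\xi_1,\dots,\xi_{T+1}$ be independent standard Gaussians and let $\rho=e^{-5\varepsilon T}$. Define
$$x'_t=x_t+\rho\big(\Phi_{t,1}\Pi^c_1\xi_1+\Phi_{t,T}\Pi^u_T\xi_{T+1}\big),$$
$$z_t=x'_t+\sigma\Big(\sum_{j=2}^t\Phi_{t,j}\Pi_j^c\xi_j-\sum_{j=t+1}^T\Phi_{t,j}\Pi^u_j\xi_j\Big).$$
Then $z_{t+1}-x_{t+1}=A_t(z_t-x_t)+\sigma\xi_{t+1}$, and $x'-x$ satisfies the same recursion without noise.

Restrict to the event $\max_j|\xi_j|\le T$. By (G2), both paths stay within $e^{-2\varepsilon T}$ of $x$, and $|z_t-x_t'|\le\sigma e^{2\varepsilon T}$. By (G1), the three paths share their linear regions and their itinerary. Hence $x'$ is an exact orbit of $F$, and $z$ satisfies (1) exactly. By (G3),
$$\Big|\sum_{j=1}^t\log g(y_j\mid z_j)+th_g\Big|\le2\varepsilon T\qquad(t\le T).\tag{9}$$

Let $Q_x$ be the law of $z$ restricted to this event, and let $P$ be the student's latent path law. We claim that their marginals satisfy
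$$\frac{dQ_x}{dP}(z_{1:T})\le e^{hT+C\varepsilon T},\qquad\frac{dQ_x}{dP}(z_{1:t})\le\sigma^{-d}e^{ht+C\varepsilon T}\quad(t<T).\tag{10}$$

Represent $z_{1:t}$ by $(z_1,\xi_{2:t})$. Before the restriction, $\xi_{2:t}$ has the same law as under $P$. The student's initial density is bounded below near the support of $\mu$. It therefore suffices to bound the conditional density of $z_1$ given all $\xi_j$ except $\xi_1$ and $\xi_{t+1}$.

Up to a constant vector, $z_1$ is then the sum of $\rho\Pi_1^c\xi_1$ and an independent unstable component. This component is $\rho\Phi_{1,T}\Pi_T^u\xi_{T+1}$ if $t=T$, and $-\sigma\Phi_{1,t+1}\Pi^u_{t+1}\xi_{t+1}$ if $t<T$.

Any projection $\Pi$ satisfies $|\Pi^{\mathsf T}w|\ge|w|$ for $w$ in its range, so $\Pi\xi$ has density at most one on that range. Pulling back by $\Phi$ multiplies this density by the unstable volume growth. The powers of $\rho$ and the angle between the two subspaces contribute at most $\rho^{-R}(2e^{\varepsilon T})^R$. This proves (10).

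**Step 3: averaging over the posterior.** Put $\nu=\mathbb E[\mathbf 1_GQ_x\mid y_{1:T}]$. Its total mass is at most one and tends to one in probability. Let $f_t$ be the density of its marginal on $z_{1:t}$ with respect to $P(dz_{1:t})\prod_{j\le t}g(y_j\mid z_j)$. Then
$$f_{t-1}(z_{1:t-1})=\int p(dz_t\mid z_{t-1})\,g(y_t\mid z_t)\,f_t(z_{1:t}).\tag{11}$$
We will show that
$$f_T\le e^{Th_y+C\varepsilon T},\qquad f_t\le e^{th_y+J+C\varepsilon T}\quad(t\le T).\tag{12}$$

An orbit $x$ contributes to $f_t(z_{1:t})$ only if $U_{1:t}$ is the itinerary of $z_{1:t}$. By (10), (G5) and (9),
$$\log f_T\le hT-(h-I)T+Th_g+C\varepsilon T,$$
which is the first bound. Iterating (11) and using (9) gives
$$\log f_t\le th_y+(T-t)I+C\varepsilon T.$$
This proves the second bound in part (c). It also proves it in part (b) when $T-t<m$, because $Iv\le d_+$.

Suppose now that $T-t\ge m$. Every contributing $x$ has the same itinerary as an exact orbit $x'$ with
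$$|x_t'-z_t|\le\sigma e^{2\varepsilon T}\le e^{-um}.$$
By (G4), $x'_{t+1:t+m}$ is $\delta$-typical. Lemma 2 leaves at most $\exp\big(\sum_i(\lambda_im-\ell)^++C\varepsilon T\big)$ possibilities for $U_{1:t+m}$. Apply (G5) to each of them, together with (9) and (10). Since $h=\sum_i\lambda_i$,
$$\begin{aligned}\log f_t&\le d\ell+ht+th_g+\sum_i(\lambda_im-\ell)^+-(h-I)(t+m)+C\varepsilon T\\&=th_y+Im+\sum_i(\ell-\lambda_im)^++C\varepsilon T.\end{aligned}$$
As $m=v\ell+O(1)$, formula (2) completes the proof of (12).

**Step 4: survival under resampling.** Condition on the data, and let $z^k_{1:t}$ be the ancestral path of particle $k$. Set $\hat p_0=1$, let $X_0$ be the mass of $\nu$, and define
$$X_t=\hat p_{t-1}\frac1K\sum_kw_t^kf_t(z^k_{1:t}).$$
By (11), $X_t$ is a martingale. Both proposals have weights at most $\bar g=\sup g$, and the new particles are conditionally independent and identically distributed. Hence
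$$\operatorname{Var}(X_t\mid\text{past})\le\frac{\bar g\,\|f_t\|_\infty}{K}\,\hat p_{t-1}X_{t-1}.$$

Stop at the first $t$ with $\hat p_t>e^{-th_y+2\varepsilon T}$. By (12), the stopped martingale has variance at most $e^{J+C\varepsilon T}/K$. By (8), this tends to zero when $\varepsilon$ is small.

Averaged over the data, the probability of stopping also tends to zero. Indeed, $\hat p_t/p^*(y_{1:t}\mid y_{\le0})$ has mean at most one, so Markov's inequality, a union bound and (4) apply.

Thus $X_T\ge1/2$ with probability tending to one. Since $X_T\le\hat p_T\|f_T\|_\infty$, we obtain
$$\mathbb P\big(T^{-1}\log\hat p_T\ge-h_y-C\varepsilon\big)\to1.\tag{13}$$

**Step 5: expectations.** Let $\zeta_t=\max_k|z_t^k|$, and let $\xi_t^k$ be the standard Gaussians used by the proposal. For $t\geq2$, the locally optimal gain is $O(\sigma^2)$. Both proposals therefore satisfy, for some $a'<1$,
$$\zeta_1\le C\big(1+|y_1|+\max_k|\xi_1^k|\big),\qquad\zeta_t\le a'\zeta_{t-1}+C\big(1+|y_t|+\sigma\max_k|\xi_t^k|\big).$$
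Also $-\log w_t^k\le C(1+|y_t|^2+\zeta_{t-1}^2+\zeta_t^2)$, with $\zeta_0=0$.

The $L^2$ norm of $\max_k|\xi^k_t|^2$ is $O(\log K)=O(T)$, and $\sigma^2T\to0$. So the negative part of $T^{-1}\log\hat p_T$ is bounded in $L^2$. Together with (13), and since $\varepsilon$ is arbitrary, this gives $\liminf T^{-1}\mathbb E\log\hat p_T\ge-h_y$. As $T^{-1}\mathbb E\log p^*(y_{1:T})\to-h_y$, we conclude that $\Delta\to0$. ∎

### A.5 Proofs of Proposition 2 and Corollary 3

*Proof of Proposition 2.* Whiten the observations by $\Sigma'^{-1/2}$. Let $Y$ be the block of $n$ observations after time $t$, and let $c_k$ be the readout of the noiseless student orbit from particle $k$ over that block. Define
$$f(Y)=\frac{\chi}{2(1+\chi)}\min_k|Y-c_k|^2 .$$

Under the student started from particle $k$, we have $Y=c_k+e+\eta$, where $\eta$ is standard Gaussian and independent of $e$. The Lipschitz bound and Young's convolution inequality give $|e|\le\beta|\xi|$, where $\xi\in\mathbb R^{nR'}$ is the standardised transition noise. Gaussian integration yields
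$$\int e^f\,d\pi_t\le(1+\chi)^{nn_y/2}(1-\beta^2\chi)^{-nR'/2}.$$

Under the teacher, put $D=\mathbb E\min_k|Y-c_k|^2$. Specifying the nearest centre costs at most $\log K$, and Gaussians maximise entropy at a given second moment. By (4) and causality,
$$n\Big(\frac{n_y}2\log2\pi e+I'\Big)\le H(Y\mid y_{1:t},z_t^{1:K})\le\log K+\frac{nn_y}2\log\frac{2\pi eD}{nn_y}.$$
So $D\ge nn_y(1+\chi)$ and $\mathbb Ef\ge nn_y\chi/2$. Now use the variational inequality $\mathrm{KL}(P\|Q)\ge\int f\,dP-\log\int e^fdQ$ and Lemma 3. ∎

*Proof of Corollary 3.* By Theorem 1(b), the fitted students have $\Delta\to0$. Part (i) follows from Theorem 1(a) by letting $s$ increase to $d_-$. The final assertion follows from parts (a) and (c).

For part (ii), we first show that every limit point of the fitted $\Sigma'$ is at most $\Sigma_y$. Suppose instead that, along a subsequence, $w^{\mathsf T}\Sigma'w$ converges to a value above $w^{\mathsf T}\Sigma_yw$ for some vector $w$.

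The teacher's signal is bounded. For large $B$, there are therefore $p_0<p_1$ such that the event $|w^{\mathsf T}y_t|>B$ has teacher probability $p_0$, and eventually has student probability at least $p_1$ given any latent state. Apply the variational inequality to $-\theta$ times the number of these events. For small $\theta>0$,
$$\Delta\ge\tfrac1T\mathrm{KL}\big(p^*(y_{1:T})\,\|\,p(y_{1:T})\big)\ge-\theta p_0-\log\big(1-p_1(1-e^{-\theta})\big)>0,$$
which contradicts $\Delta\to0$. Hence $\liminf I'\ge I$.

Take $\tau'\in(1/I,\tau)$ and $n=\lceil\tau'\log K\rceil$. Proposition 2, with a small fixed $\chi$, shows that $\beta$ stays bounded away from zero. Thus $\sigma\ge c/(n(L')^n)$ for some $c>0$. Letting $\tau'$ decrease to $1/I$ proves the claim. ∎

### A.6 Proof of Theorem 4

Put $e_t^k=(z_t^k-x_t)/\sigma_y$ and $D_t^k=(F(\tilde z_{t-1}^k)-x_t)/\sigma_y$. Let $\tilde e^k_{t-1}$ be the error of the parent. For $t\ge2$,
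$$e_t^k=(1-\alpha)D_t^k+\alpha\eta_t+\sqrt\alpha\,\xi_t^k,\qquad|D_t^k|\le L|\tilde e^k_{t-1}|,\tag{14}$$
$$-\log w_t^k=\frac R2\log\frac{2\pi\sigma_y^2}{1-\alpha}+\mathcal E_t^k,\qquad\mathcal E_t^k=\frac{1-\alpha}2|\eta_t-D_t^k|^2 .$$
The first step does not depend on $\sigma$, and its errors are bounded in $L^2$.

**Step 1: a stationary limit.** For any fixed $\alpha<1$ with $(1-\alpha)L<1$, (14) bounds $\max_k|e_t^k|$ in $L^2$, uniformly in $t$ and $\sigma_y$. Comparing ELBOs with this choice shows that the maximiser satisfies
$$\frac1T\sum_{t=2}^T\mathbb E\min_k\mathcal E_t^k\le C.$$

Suppose that, along a subsequence, $\alpha\to\alpha_*<1-e^{-\lambda_1}$. Since $\bar w_t^k\propto e^{-\mathcal E_t^k}$, we have $\sum_k\bar w_t^k\mathcal E_t^k\le\min_k\mathcal E_t^k+\log K$. By (14), the parents' errors have bounded second moments on average over $t$. The same then holds for all $D_t^k$ and $e_t^k$.

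Shift time by a uniformly random amount. Along a further subsequence, the teacher, its Jacobians, the noises, the parent indices and the errors converge in law to a stationary process indexed by $\mathbb Z$.

In this limit, (14) holds with $\alpha_*$. Because $\mu(S)=0$, we also have $D_t^k=A_{t-1}\tilde e^k_{t-1}$. The noises $(\eta_t,\xi_t^{1:K})$ remain standard Gaussian, and independent of the whole teacher orbit and of all earlier variables.

**Step 2: the case $\alpha_*>0$.** By (5), the matrices $\Psi_j=(1-\alpha_*)^{-j}\Phi_{0,j}\Pi_j^{\lambda_1}$ decay exponentially, almost surely. Follow particle 1 at time $n$ back along its ancestors $k_j$. This gives
$$\Pi_0^{\lambda_1}e_0^{k_0}=\Psi_ne_n^1-\sum_{j=1}^n\Psi_j\big(\alpha_*\eta_j+\sqrt{\alpha_*}\,\xi_j^{k_j}\big).$$
By stationarity, $\Psi_ne_n^1\to0$ in probability. Hence, almost surely,
$$\min_k|\Pi_0^{\lambda_1}e_0^k|\le Z:=\sum_{j\ge1}\|\Psi_j\|\big(|\eta_j|+\max_k|\xi_j^k|\big)<\infty .$$
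But $\eta_0$ is independent of $(x,Z,D_0^{1:K},\xi_0^{1:K})$, and it shifts every $e_0^k$ by $\alpha_*\eta_0$. The inequality therefore fails with positive probability, a contradiction.

**Step 3: the case $\alpha_*=0$.** Now $e_t^k=D_t^k=A_{t-1}\tilde e_{t-1}^k$. At each step, all particles choose the same parent with conditional probability at least $K^{-K}$. In the limit process this has almost surely happened before time 0, and the errors coincide from then on. Thus $D_t^1=\Phi_{t,0}e_0^1$ for $t\ge1$.

Put $\iota_t=\eta_t-D_t^1$. Given $A_{0:n-1}$, the vector $\iota_{1:n}$ differs from the standard Gaussian $\eta_{1:n}$ only within a fixed $R$-dimensional subspace. Its second moment is $O(n)$. Splitting it along this subspace and the orthogonal complement gives
$$H(\iota_{1:n}\mid A_{0:n-1})\le\frac{nR}2\log2\pi e+O(\log n).\tag{15}$$

Before the limit, $\iota_t=(y_t-F(\tilde z^1_{t-1}))/\sigma_y$. Given $y_{1:t}$ and all the algorithm's random seeds, $\iota_{t+1:t+n}$ is a triangular, volume-preserving function of $y_{t+1:t+n}/\sigma_y$. By (4), its conditional entropy is at least $\frac{nR}2\log2\pi e+nI$, and $I\to h$ by Lemma 1.

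For fixed $n$, the Jacobians $A_{t:t+n-1}$ take finitely many values, and can be guessed from $y_t$ with vanishing error probability. By Fano's inequality, conditioning on them as well costs $o(1)$. Removing the other conditioning and averaging over $t$ can only increase entropy. Finally, differential entropy is upper semicontinuous under weak convergence with bounded second moments. The limit process therefore satisfies
$$H(\iota_{1:n}\mid A_{0:n-1})\ge\frac{nR}2\log2\pi e+nh .$$
Since $h>0$, this contradicts (15) for large $n$. ∎
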